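# NSL: A Square-Root Law for the Price of Guardrails in Safe Multi-Objective Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who can certify an improvement in one outcome must usually also show that several guardrail outcomes do not get worse. We determine, up to a logarithmic factor, how much more data this can require. We work in the Gaussian experiment that underlies asymptotic safety guarantees, with an arbitrary policy class and baseline, and we allow mixtures of policies.

Suppose some learner finds a certifiable improvement in a single outcome from $n_1$ observations. We use it as a black box to safely improve $m$ outcomes at once from about $n_1\sqrt{m\log n_1}$ observations. Every outcome keeps a quarter of the learner's guaranteed gain. The standard reductions, by data splitting or multiple testing, multiply $n_1$ by at least $m$. The exponent $1/2$ is optimal: on a simple class of segment policies, every safe algorithm needs order $n_1\sqrt m$ observations. Our method, noisy shortlist learning (NSL), uses algorithmic stability to gain power, whereas earlier work on safe policy learning uses it to preserve validity.

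**Keywords:** Safe Policy Learning, Guardrails, Sample Complexity, Algorithmic Stability, Boosting

## 1 Introduction

A change to a deployed policy is rarely judged on one number. It must raise a goal outcome without harming guardrail outcomes such as cost, latency, or the welfare of particular groups. Cho, Pop, Evnine and Kallus [11] study this problem when the policy class $\Pi$ is large and the signal-to-noise ratio (SNR) is low. They argue that data splitting and multiple testing both waste data in this regime, and they propose a method, SNPL, based on algorithmic stability. They prove that it is safe, but leave open how much data it, or any method, needs to find an improvement.

A Bonferroni correction over $\Pi$ and $m$ outcomes costs $\log(m|\Pi|)$, which suggests that guardrails are nearly free. However, this correction already pays for evaluating every policy. Improving a single outcome can be much cheaper, and may cost only $\sqrt{\log|\Pi|}$. At low SNR, the relevant question is therefore the following.

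> If $n_1$ observations suffice to improve one outcome, how many are needed to improve $m$ outcomes at once?

The natural approach applies a single-outcome learner to weighted averages of the outcomes and mixes the resulting policies. The learner must then succeed at every weighting. Both a union bound over weightings and a cutting-plane search with fresh data at each step multiply the sample size by roughly $m$.

We show that the correct worst-case factor is $\sqrt m$, up to a logarithm. Theorem 1 gives the upper bound for every policy class and baseline, and Theorem 2 gives the lower bound. Table 1 summarizes the comparison.

**Table 1.** Sample sizes at a fixed error level, for $m\log n_1\le n_1^2$. Here $\Delta$ is the available improvement and $\sigma$ is the noise level.

| Approach | Order of sample size |
|---|---|
| Bonferroni correction over $\Pi$ | $\sigma^2\Delta^{-2}\log(m\lvert\Pi\rvert)$ |
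| Repeated splitting with a union bound over weightings | $n_1\,m\log n_1$ |
| NSL (Theorem 1) | $n_1\sqrt{m\log n_1}$ |
| Necessary for some class (Theorem 2) | $n_1\sqrt m$ |

**Outline.** Section 2 discusses related work and Section 3 defines the problem. Section 4 develops our tools. Section 5 presents NSL and its guarantee, and Section 6 proves optimality. All proofs are in Appendix A.

## 2 Related Work

Our results connect four lines of work.

**Safe Policy Learning.** Thomas et al. [21] learn a policy on one split of the data and test it on another. Safety for several outcomes is studied in [11, 20]. The methods of [4, 10] seek policies whose gain is large relative to its standard error, which is the property we ask of a learner. Bastani, Bastani and Chen [3] show that improving one outcome can be strictly easier than optimizing it. To our knowledge, no earlier work determines how the cost of improvement grows with the number of outcomes for a general class.

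**Reductions and Boosting.** Reducing constrained learning to weighted objectives through the minimax theorem is standard [1, 18]. Our boosting step adapts agnostic boosting by relabeling [15], in the form driven by online gradient descent [9, 22]. Lemma 3 follows the classical principle that learnability bounds metric entropy [6]. Proposition 1 is a Gaussian analogue of the hybrid arguments that turn refutation into learning [17].

**Algorithmic Stability.** In [11, 23], stability shows that rare events stay rare after selection. The resulting intervals can be wider than those of simple alternatives [19]. We use the other side of stability: an output that is possible on typical data remains possible on almost all data. Lemma 2 is a form of Borell's reverse hypercontractivity [7], which we derive from Gaussian differential privacy [13]. Its use to build a list of candidates resembles the blowing-up lemma [2] and the representations of private learners in [5].

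**High-Confidence Testing.** The $\sqrt d$ rate for detecting a $d$-dimensional signal is classical [14]. For particular testing problems, error level $\alpha$ is known to multiply the leading term by only $\sqrt{\log(1/\alpha)}$ [12, 16]. Theorem 1 gives this dependence for safe improvement over every policy class.

## 3 Problem Setup and Preliminaries

Consider the setting of [11], with covariates $X$, treatment $A$, known propensities $e$ bounded away from zero, and outcomes $Y\in[0,1]^m$. The class $\Pi$ is finite and contains a baseline $\pi_0$.

Let $s(A,X)\in\mathbb R^D$ be an orthonormal basis, in $L^2$, for the span of the functions $(\pi-\pi_0)/e$. Let $u_\pi$ be the coordinates of $(\pi-\pi_0)/e$ in this basis. The *gain* of $\pi$ in outcome $j$ is then
$$V_j(\pi)-V_j(\pi_0)=\langle u_\pi,\mu_j\rangle,\qquad \mu_j=\mathbb E[Y_j\,s(A,X)].$$
Here $\|\mu_j\|\le1$ and $\operatorname{Cov}(Y_js)\preceq I$. We study the Gaussian version of this experiment.

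**Assumption 1 (Gaussian Experiment).** The observations $O_i=(O_{i1},\dots,O_{im})\in(\mathbb R^D)^m$, $i\le n$, are i.i.d. Gaussian. Their mean $\mu=(\mu_1,\dots,\mu_m)$ is unknown, with $\|\mu_j\|\le1$. Their covariance $\Sigma$ is known, with $\operatorname{Cov}(O_{ij})\preceq I$ for each $j$. Correlation between outcomes is arbitrary.

We identify policies with their vectors and allow mixtures, so the available policies form the set $T=\operatorname{conv}\{u_\pi:\pi\in\Pi\}$. The baseline is $0$. Our results hold for any compact convex $T$ that contains $0$.

We write $h_T(x)=\max_{u\in T}\langle u,x\rangle$ and $\sigma=\max_{u\in T}\|u\|$. The letters $c,C$ denote positive absolute constants.

### 3.1 Problem Statement

Outcome 1 is the goal, and all $m$ outcomes are protected.

**Definition 1 (Safety, Detection Rate and Margin).** An algorithm returning $\hat u\in T$ is *$\alpha$-safe* if, for every $\mu$,
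$$P\big(\exists j:\ \langle\hat u,\mu_j\rangle<0\big)\le\alpha .$$
Its *detection rate* is $P(\hat u\ne0)$. The *margin* of $\mu$ is $\max_{u\in T}\min_j\langle u,\mu_j\rangle$.

This is the safety notion of [11] with zero tolerances. A guardrail with positive tolerance can always be met by mixing with the baseline, so only zero-tolerance guardrails affect detection.

Our benchmark is the sample size at which one outcome can be improved by at least one standard error.

**Definition 2 (Single-Outcome Learner).** Let $n_1\in\mathbb N$ and $\Delta,g>0$. An *$(n_1,\Delta,g)$-learner* is a possibly randomized map $\mathcal L:\mathbb R^D\to T$ with the following property. If $\|\nu\|\le1$, $h_T(\nu)\ge\Delta$ and $x\sim N(\nu,I/n_1)$, then with probability at least $2/3$ the policy $u=\mathcal L(x)$ satisfies
$$\langle u,\nu\rangle\ge\max\{g,\ \|u\|/\sqrt{n_1}\}.$$

Up to constants, this is what a learner must achieve to pass the holdout $z$-test of a data-splitting method. The guaranteed gain $g$ may be far smaller than $\Delta$, so the learner need not come close to the best policy.

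**Remark 1 (Why a Gaussian experiment?).** Fix $\Pi$, $m$ and a known covariate distribution in the bounded-outcome model. Estimate $\Sigma$ from a vanishing fraction of the data, and add $N(0,I/n)$ noise to the mean of the rest. By the central limit theorem and this smoothing, the result is within total variation $o(1)$ of the mean of $\lfloor n/3\rfloor$ observations satisfying Assumption 1. Any guarantee under Assumption 1 therefore carries over asymptotically. We make no finite-sample claim for non-Gaussian data.

## 4 Shortlists and Joint Confidence Bounds

NSL builds a shortlist of $e^{O(H)}$ policies, where $H$ is of order $m\log n_1$, and certifies a mixture of them. Joint bounds over that many raw outputs of $\mathcal L$ could require order $n_1H$ observations. We show that spending $n_1K$ observations on boosting reduces the main cost to $n_1(K+H/K)$.

### 4.1 Boosting the Learner

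Fix an integer $1\le K\le n_1$ and set
$$\beta=\sqrt{K/n_1},\qquad B=\{b:\|b\|\le\beta,\ h_T(b)\le\Delta\},\qquad S=\operatorname{conv}\big(T/\Delta\ \cup\ \{v:\|v\|\le1/\beta\}\big).$$
Subtracting any $b\in B$ from the effects lowers the margin by at most $\Delta$. We use such shifts to cancel the signal found so far, which forces the learner to find more.

**Definition 3 (Boosting Procedure).** Given $y_1,\dots,y_K\in\mathbb R^D$, set $b_1=0$. For $k=1,\dots,K$, let
$$u_k=\mathcal L\Big(\frac{y_k-b_k}{2}\Big),\qquad w_k=\frac{u_k}{\max\{g\sqrt{n_1},\|u_k\|\}},\qquad b_{k+1}=\operatorname{Proj}_B\Big(b_k+\frac{w_k}{\sqrt{n_1}}\Big).$$
With $W=\sum_kw_k$, define
$$\operatorname{Boost}(y_1,\dots,y_K)=\frac{W}{h_B(W)+K/\sqrt{n_1}} .$$

**Lemma 1 (Boosting).** The output $v$ of Boost always satisfies $v\in S$ and $gv\in T$. Suppose also that $\mathcal L$ is an $(n_1,\Delta,g)$-learner and that the $y_k$ are i.i.d. $N(\nu,4I/n_1)$, with $\|\nu\|\le1$ and $h_T(\nu)\ge3\Delta$. Then $\langle v,\nu\rangle\ge1$ with probability at least $(2/3)^K$.

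### 4.2 Algorithmic Stability and Amplification

The success probability in Lemma 1 is small, while a union bound over weightings needs failure probability about $e^{-H}$. Rerunning Boost on the *same* data with fresh artificial noise closes this gap.

**Lemma 2 (Amplification by Stability).** Let $Z,\xi$ be independent standard Gaussian vectors. Let $M$ be a matrix with $\|M\|_{\rm op}\le1$, let $F$ take values in $[0,1]$, and set $f(z)=\mathbb EF(Mz+\xi)$. If $H\ge1$ and $\mathbb Ef(Z)\ge2e^{-H}$, then
$$P\big(f(Z)<e^{-12H}\big)\le e^{-H}.$$

Here $Z$ represents the data, and $f(Z)$ is the probability that one noisy rerun succeeds.

### 4.3 Joint Lower Bounds over a Shortlist

Each boosted output is a point of $T/\Delta$ plus a short vector. We have assumed nothing about the size of $T$, but the existence of a learner already limits it. Let $\mathcal N(T,\varepsilon)$ denote the Euclidean covering number.

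**Lemma 3 (Learners Bound Entropy).** Suppose an $(n_1,\Delta,g)$-learner exists, and let $\rho=\Delta\sqrt{n_1}$. Then $\sigma\le2\rho$, and
$$\log\mathcal N(T,\varepsilon)\le C\rho^4/\varepsilon^4\qquad\text{for all }\varepsilon\ge4\Delta .$$

**Definition 4 (Joint Lower Confidence Bounds).** Let $\mathcal V$ be a fixed finite set of vectors, and let $\hat\mu$ be the mean of $n_2$ observations. Let $\tau$ be the $(1-\alpha/2)$-quantile of
$$\max_{j\le m,\ v\in\mathcal V}|\langle v,\hat\mu_j-\mu_j\rangle|,$$
whose distribution is known. For $v\in\operatorname{conv}\mathcal V$, set $\hat C_j(v)=\langle v,\hat\mu_j\rangle-\tau$.

By linearity, with probability at least $1-\alpha/2$,
$$\langle v,\mu_j\rangle-2\tau\le\hat C_j(v)\le\langle v,\mu_j\rangle\qquad\text{for all }j\text{ and all }v\in\operatorname{conv}\mathcal V. \tag{1}$$

**Lemma 4 (Width of the Joint Bounds).** Suppose an $(n_1,\Delta,g)$-learner exists. If $\mathcal V\subseteq S$, $|\mathcal V|\le e^{15H}$ and $H\ge\max\{1,\log(2m/\alpha)\}$, then
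$$n_2\tau^2\le C\Big(n_1K+\frac{n_1H}{K}+\frac{\sigma^2}{\Delta^2}\log\frac{2m}{\alpha}\Big).$$

## 5 Safe Policy Learning with Many Guardrails

For $\lambda$ in the probability simplex of $\mathbb R^m$, let $\mu_\lambda=\sum_j\lambda_j\mu_j$, and let $\Sigma_\lambda$ be the covariance of $\sum_j\lambda_jO_{ij}$. Minkowski's inequality gives $\Sigma_\lambda\preceq I$.

Let $\Lambda$ be a $1/(4\sqrt{n_1})$-net of the simplex in the $\ell_1$ norm. By the usual volume bound, we may take $|\Lambda|\le(1+8\sqrt{n_1})^m\le(9n_1)^m$. Set
$$H=m\log(9n_1)+\log(4/\alpha),\qquad K=\min\{\lceil\sqrt H\rceil,\ n_1\}.$$

**Algorithm 1: Noisy Shortlist Learning (NSL)**

1. **Input:** $n>Kn_1$ observations, the class $T$, the level $\alpha$, and a learner $\mathcal L$ with parameters $(n_1,\Delta,g)$.
2. Form $K$ batches of size $n_1$. Hold out the remaining $n_2=n-Kn_1$ observations.
3. For each $\lambda\in\Lambda$, let $x_k$ be the mean of $\sum_j\lambda_jO_{ij}$ over batch $k$. Repeat the following $\lceil e^{13H}\rceil$ times:
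   - draw independent $\xi_1,\dots,\xi_K\sim N\big(0,(4I-\Sigma_\lambda)/n_1\big)$;
   - add $\operatorname{Boost}(x_1+\xi_1,\dots,x_K+\xi_K)$ to the shortlist $\mathcal V$.
4. Compute the bounds $\hat C_j$ of Definition 4 on the held-out data.
5. Maximize $\hat C_1(v)$ over $v\in\operatorname{conv}\mathcal V$, subject to $\min_j\hat C_j(v)\ge1/4$.
6. **Return** $\hat u=g\hat v$ if this linear program has a solution $\hat v$. Otherwise return the baseline.

**Theorem 1 (Safety and Power of NSL).** For every class $T$ and every map $\mathcal L$ into $T$, Algorithm 1 is $\alpha$-safe. Suppose further that $\mathcal L$ is an $(n_1,\Delta,g)$-learner, that $\mu$ has margin at least $3\Delta$, and that
$$n\ \ge\ C\Big(n_1\sqrt H+H+\frac{\sigma^2}{\Delta^2}\log\frac1\alpha\Big). \tag{2}$$
Then, with probability at least $1-\alpha$,
$$\min_{j\le m}\ \langle\hat u,\mu_j\rangle\ \ge\ \frac g4\ \ge\ \frac{\|\hat u\|}{8\sqrt{n_1}} .$$

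**Interpreting the Bound.** Neither $D$ nor $|\Pi|$ appears in (2). Lemma 3 gives $\sigma^2/\Delta^2\le4n_1$, so the last term is absorbed by the first when $\alpha$ is fixed. The middle term is absorbed unless $H>n_1^2$. The conclusion has the form of Definition 2: up to constants, NSL achieves on all outcomes at once what the learner achieves on one.

**Computation.** For fixed $\alpha$, NSL calls the learner $(9n_1)^{O(m)}$ times. Theorem 1 concerns sample size, and we do not propose the algorithm for direct use with large $m$.

## 6 Optimality of the Square-Root Law

Consider the class
$$T_d=[-1,1]\times[-d^{-1/2},d^{-1/2}]^d .$$
Up to a factor $\sqrt2$ in scale, it arises when half of the population forms one segment and the other half forms $d$ equal segments. A policy chooses a treatment rate for each segment. Both the experiment and the baseline treat with probability $1/2$.

**Theorem 2 (Lower Bound).** Let $m\ge81$, $d=\lfloor(m-1)/2\rfloor$ and $\Delta\le1/(24\sqrt d)$.

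(a) The class $T_d$ has an $(n_1,\Delta,g)$-learner with $n_1=\lceil16\sqrt{d+1}/\Delta^2\rceil$ and $g=1/\sqrt{dn_1}$.

(b) Let $\Sigma=I$ and $n\le d/(7200\Delta^2)$. Every $\alpha$-safe algorithm for $m$ outcomes has detection rate at most $\alpha+1/5$ at some $\mu$ with margin at least $3\Delta$.

In this construction the guardrail effects can be known exactly, so the cost does not come from testing many hypotheses. The guardrails rule out every policy that is only weakly correlated with the unknown goal effects. The experimenter is then forced to learn those effects.

It remains to compare Definition 2 with arbitrary safe algorithms. Let $n_m^*(T,\Delta)$ be the least $n\ge1$ such that, for every admissible $\Sigma$, some $0.1$-safe algorithm has detection rate at least $2/3$ whenever the margin is at least $\Delta$.

Call the baseline *interior* if $0$ is an interior point of $T$. This holds, for example, when the baseline is a mixture that gives positive weight to every other candidate.

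**Proposition 1 (Learners and Safe Algorithms).** An $(n_1,\Delta,g)$-learner gives $n_1^*(T,\Delta)\le11n_1$. Conversely, if the baseline is interior, there is a $(200\,n_1^*(T,\Delta),\Delta,g)$-learner for some $g>0$.

**Corollary 1 (The Price of Guardrails).** Write $n^*=n_1^*(T,\Delta)$ and $\ell=m\log(2n^*)$. For every class with an interior baseline,
$$n_m^*(T,3\Delta)\le C\big(n^*\sqrt\ell+\ell\big).$$
For the class and parameters of Theorem 2, $\ n_m^*(T,3\Delta)\ge c\,n^*\sqrt m$.

## 7 Conclusions

In the worst case over policy classes, protecting $m$ outcomes multiplies the data needed for a certifiable improvement by $\sqrt m$, up to a logarithmic factor and a constant in the margin. Guardrails can therefore cost much more than a logarithmic correction suggests, but less than the standard reductions charge.

Several questions remain open. We do not know whether the factor $\sqrt{\log n_1}$ is necessary, or whether polynomially many calls to the learner suffice. For non-interior baselines, Theorem 1 applies, but we have not shown that Definition 2 captures every safe single-outcome algorithm. Finally, particular classes can be cheaper than the worst case, and we do not characterize them.

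## Appendix A: Proofs

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use two standard facts [8].

- **Gaussian concentration.** Let $q$ be 1-Lipschitz, $Z$ standard Gaussian and $t\ge0$. The probability that $q(Z)$ exceeds its median by more than $t$ is at most $\Phi(-t)\le\frac12e^{-t^2/2}$. With the mean in place of the median, it is at most $e^{-t^2/2}$.
- **Dudley's inequality.** Let $U$ be a finite set containing $0$, and let $Z$ be centered Gaussian with covariance at most $I$. Then $\mathbb E\max_{u\in U}|\langle u,Z\rangle|\le C\int_0^\infty\sqrt{\log\mathcal N(U,\varepsilon)}\,d\varepsilon$.

### Proof of Lemma 1

The set $B$ is the polar of $S$, and $S$ is compact, convex and contains $0$. The bipolar theorem gives $S=\{v:h_B(v)\le1\}$. Since $h_B(W)\ge0$, the output $v$ lies in $S$. Moreover, $gv=\sum_kc_ku_k$ with $0\le c_k\le1/K$, so $gv\in T$.

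Let $\nu_k=(\nu-b_k)/2$. Since $b_k\in B$ and $\beta\le1$,
$$\|\nu_k\|\le1,\qquad h_T(\nu_k)\ge\frac{h_T(\nu)-h_T(b_k)}2\ge\Delta .$$
Given the earlier rounds, the input to $\mathcal L$ in round $k$ is $N(\nu_k,I/n_1)$. Hence, with conditional probability at least $2/3$,
$$\langle w_k,\nu-b_k\rangle\ge2/\sqrt{n_1}. \tag{3}$$
So (3) holds in all rounds with probability at least $(2/3)^K$.

Let $\eta=1/\sqrt{n_1}$ and $b\in B$. Projection is a contraction and $\|w_k\|\le1$, so
$$\|b_{k+1}-b\|^2\le\|b_k-b\|^2+2\eta\langle w_k,b_k-b\rangle+\eta^2 .$$
Summing over $k$ gives
$$\sum_k\langle w_k,b-b_k\rangle\le\frac{\beta^2}{2\eta}+\frac{K\eta}{2}=\frac K{\sqrt{n_1}} .$$
Maximizing over $b$ yields $\sum_k\langle w_k,b_k\rangle\ge h_B(W)-K/\sqrt{n_1}$. Adding (3) over all rounds, we obtain $\langle W,\nu\rangle\ge h_B(W)+K/\sqrt{n_1}$. That is, $\langle v,\nu\rangle\ge1$. ∎

### Proof of Lemma 2

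If $F=1$ almost everywhere, there is nothing to prove. Otherwise $0<f<1$ everywhere. The Neyman–Pearson lemma gives
$$\mathbb EF(a+\xi)\le\Phi\big(\Phi^{-1}(\mathbb EF(a'+\xi))+\|a-a'\|\big)$$
for all $a,a'$. Therefore $q=\Phi^{-1}\circ f$ is 1-Lipschitz.

Let $q_0$ be a median of $q(Z)$, and let $t=\sqrt{2H}$. Since $f\le1$,
$$P\big(f(Z)\ge e^{-H}\big)\ge\mathbb Ef(Z)-e^{-H}\ge e^{-H}.$$
On this event $q(Z)\ge-t$. On the other hand, $P(q(Z)>q_0+t)\le e^{-H}/2$. These two bounds force $q_0\ge-2t$. Concentration applied to $-q$ now gives $P(q(Z)<-3t)\le e^{-H}$.

Finally, the bound $\Phi(-x)\ge x\phi(x)/(1+x^2)$ shows that $\Phi(-3t)\ge e^{-12H}$ for $H\ge1$. ∎

### Proof of Lemma 3

We construct a random walk whose law does not depend on its target, and show that it can reach any target in $T$.

*Step 1: a random direction.* Run $\mathcal L$ on pure noise $N(0,I/n_1)$, and normalize the output to unit length if it is nonzero. Multiply it by an independent uniform element of $\{-1,0,1\}$, and call the result $\omega$.

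Fix $u,z\in T$ with $r=\|u-z\|\ge2\Delta$, and let $\nu=2\Delta(u-z)/r^2$. Then $\|\nu\|\le1$ and
$$h_T(\nu)+h_T(-\nu)\ge\langle u-z,\nu\rangle=2\Delta .$$
So Definition 2 applies to one of $\pm\nu$. Under that mean, with probability at least $2/3$, the normalized output $w$ satisfies $|\langle w,u-z\rangle|\ge r^2/(2\rho)$.

In particular $r\le2\rho$. As $\rho\ge\Delta$, the diameter of $T$ is at most $2\rho$, and hence $\sigma\le2\rho$.

For any event $E$, the Cauchy–Schwarz inequality gives $P_0(E)\ge P_{\pm\nu}(E)^2e^{-n_1\|\nu\|^2}$. Therefore
$$P\Big(\langle\omega,u-z\rangle\ge\frac{r^2}{2\rho}\Big)\ge\frac4{27}\,e^{-4\rho^2/r^2}. \tag{4}$$

*Step 2: halving the distance.* For $t\in[2\Delta,2\rho]$, let $\gamma=t^2/(2\rho)$. A *phase at scale $t$* consists of $\lceil12\rho^2/t^2\rceil\le16\rho^2/t^2$ steps
$$z\leftarrow\operatorname{Proj}_T(z+\gamma\omega),$$
each with a fresh copy of $\omega$. Given a target $u\in T$, call a step *good* in either of two cases:

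- $\|u-z\|>t$ and $\langle\omega,u-z\rangle\ge\gamma$;
- $\|u-z\|\le t$ and $\omega=0$.

By (4) and $P(\omega=0)\ge1/3$, each step is good with conditional probability at least $\frac4{27}e^{-4\rho^2/t^2}\ge e^{-12\rho^2/t^2}$.

A good step of the first kind lowers $\|u-z\|^2$ by at least $\gamma^2$, and $3t^2/\gamma^2=12\rho^2/t^2$. Thus a phase that starts within $2t$ of $u$ ends within $t$ of $u$ with probability at least $e^{-192\rho^4/t^4}$.

*Step 3: counting.* Fix $t_0\in[2\Delta,2\rho]$. Start at $z=0$ and run the phases at all scales $2^it_0\le2\rho$, $i\ge0$, in decreasing order. The first scale exceeds $\rho$, so every $u\in T$ starts within twice that scale.

The endpoint therefore lies within $t_0$ of any given $u\in T$ with probability at least $e^{-205\rho^4/t_0^4}$. For targets more than $2t_0$ apart, these events are disjoint. A maximal set of such targets is a $2t_0$-cover, so $\log\mathcal N(T,2t_0)\le205\rho^4/t_0^4$. For $\varepsilon>4\rho$, a single ball covers $T$. ∎

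### Proof of Lemma 4

Write each $v\in\mathcal V$ as $u_v/\Delta+r_v$, with $u_v\in T$ and $\|r_v\|\le1/\beta$. Let $Z_j=\sqrt{n_2}(\hat\mu_j-\mu_j)$, which has covariance at most $I$. The standard bound on a finite Gaussian maximum gives
$$\mathbb E\max_v|\langle r_v,Z_j\rangle|\le C\sqrt H/\beta=C\sqrt{n_1H/K}.$$

Next apply Dudley's inequality to $\{u_v\}\cup\{0\}$. Split the integral at $\varepsilon_0=4\rho/\sqrt K$, which is at least $4\Delta$ because $K\le n_1$. Use the cardinality bound below $\varepsilon_0$ and Lemma 3 above it:
$$\frac1\Delta\,\mathbb E\max_v|\langle u_v,Z_j\rangle|\le\frac C\Delta\Big(\varepsilon_0\sqrt H+\frac{\rho^2}{\varepsilon_0}\Big)\le C\big(\sqrt{n_1H/K}+\sqrt{n_1K}\big).$$

Every $v\in S$ has norm at most $R=\max\{\sigma/\Delta,1/\beta\}$. By concentration and a union bound, with probability at least $1-\alpha/2$, each of the $m$ variables $\max_v|\langle v,Z_j\rangle|$ exceeds its mean by at most $R\sqrt{2\log(2m/\alpha)}$. Since $\beta^{-2}\log(2m/\alpha)\le n_1H/K$, the claim follows. ∎

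### Proof of Theorem 1

*Safety.* Lemma 1 and convexity give $\hat u\in T$. The shortlist is independent of the held-out data, so (1) holds with probability at least $1-\alpha/2$. On that event, any policy returned from the linear program has all gains at least $g/4$. This proves safety.

*Each weighting in the net is served.* Fix $\lambda\in\Lambda$. The margin assumption gives $h_T(\mu_\lambda)\ge3\Delta$, and $\|\mu_\lambda\|\le1$. The inputs to Boost can be written as
$$y_k=\mu_\lambda+n_1^{-1/2}(4I-\Sigma_\lambda)^{1/2}(MZ_k+\xi_k'),\qquad M=(4I-\Sigma_\lambda)^{-1/2}\Sigma_\lambda^{1/2}.$$
Here $\|M\|_{\rm op}\le1$, and the $Z_k,\xi_k'$ are independent standard Gaussian vectors. The $Z_k$ represent the data and are shared by all reruns.

Let $f(Z)$ be the conditional probability that one rerun returns $v$ with $\langle v,\mu_\lambda\rangle\ge1$. Unconditionally, the $y_k$ are i.i.d. $N(\mu_\lambda,4I/n_1)$. Since $H>3$ and $K\le\sqrt H+1$, Lemma 1 gives
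$$\mathbb Ef(Z)\ge(2/3)^K\ge2e^{-H}.$$

By Lemma 2, applied to the stacked vectors, $f(Z)\ge e^{-12H}$ except with probability $e^{-H}$. In that case, all reruns fail with conditional probability at most $\exp(-e^H)\le e^{-H}$.

Now $|\Lambda|\le\alpha e^H/4$. So with probability at least $1-\alpha/2$, every $\lambda\in\Lambda$ has some $v\in\mathcal V$ with $\langle v,\mu_\lambda\rangle\ge1$.

*One mixture serves all outcomes.* By Lemmas 1 and 3, every $v\in\mathcal V$ has $\|v\|\le2\sqrt{n_1}$. Also $\|\mu_\lambda-\mu_{\lambda'}\|\le\|\lambda-\lambda'\|_1$. Passing from the net to the whole simplex therefore loses at most $1/2$. By the minimax theorem,
$$\max_{v\in\operatorname{conv}\mathcal V}\ \min_j\ \langle v,\mu_j\rangle=\min_\lambda\ \max_{v\in\mathcal V}\ \langle v,\mu_\lambda\rangle\ge\tfrac12 . \tag{5}$$

*The mixture is certified.* We have $|\mathcal V|\le e^{15H}$ and $H\ge\log(2m/\alpha)$, so Lemma 4 applies. The choice of $K$ gives
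$$n_1K+n_1H/K\le C(n_1\sqrt H+H).$$
Moreover, $\sigma^2\Delta^{-2}\log(2m)\le4n_1\log(2m)\le Cn_1\sqrt H$. For a large enough constant in (2), it follows that $n_2\ge n/2$ and $\tau\le1/8$.

With probability at least $1-\alpha$, both (1) and (5) hold. The maximizer in (5) is then feasible for the linear program, so all gains of $\hat u$ are at least $g/4$. The last inequality of the theorem follows from $\|\hat u\|\le2g\sqrt{n_1}$. ∎

### Proof of Theorem 2

*(a)* The class $T_d$ contains the ball of radius $d^{-1/2}$ and lies in the ball of radius $\sqrt2$. Let $\mathcal L(x)=d^{-1/2}x/\|x\|$.

If $h_{T_d}(\nu)\ge\Delta$, then $\theta=\sqrt{n_1}\|\nu\|$ satisfies $\theta^2\ge8\sqrt{d+1}\ge16$. Write $\sqrt{n_1}\,x=\sqrt{n_1}\,\nu+Z$. With probability at least $1-\Phi(-2)-1/4>2/3$, both $\langle Z,\nu\rangle\ge-2\|\nu\|$ and $\|Z\|\le2\sqrt{d+1}$. On this event,
$$\frac{\sqrt{n_1}\,\langle x,\nu\rangle}{\|x\|}\ge\frac{\theta^2-2\theta}{\theta+2\sqrt{d+1}}\ge1,$$
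as Definition 2 requires.

*(b)* Let $\delta=12\Delta$ and draw $\zeta$ uniformly from $\{-1,1\}^d$. Take the goal effect
$$\mu_1=\delta\,\big(-\tfrac12,\ \zeta/\sqrt d\big).$$
Take the $2d$ guardrail effects $\frac12(d^{-1/2},\pm\mathbf e_i)$, where $\mathbf e_i$ is the $i$th coordinate vector. If $m$ is even, repeat one guardrail. All effects have norm at most 1.

The policy $(1,\frac34\zeta/\sqrt d)$ gains $\delta/4=3\Delta$ in the goal and at least $1/(8\sqrt d)\ge3\Delta$ in each guardrail. So the margin is at least $3\Delta$.

Suppose a nonzero policy $(a,y)$ harms no outcome. The guardrails force $|y_i|\le a/\sqrt d$, so $a>0$ and $\|y\|\le a$. The goal forces $\langle y,\zeta\rangle\ge a\sqrt d/2$. Hence $y\ne0$ and
$$\big\langle y/\|y\|,\ \zeta\big\rangle^2\ge d/4 . \tag{6}$$

Let $\kappa=n\delta^2/d\le1/50$. The independent variables $X_i=\sqrt\kappa\,\zeta_i+N(0,1)$, obtained by rescaling the sample mean of the goal outcome, are sufficient for $\zeta$. Given the data, the $\zeta_i$ are independent with means $\bar\zeta_i=\tanh(\sqrt\kappa X_i)$. Also $\mathbb E\bar\zeta_i^2\le\kappa(1+\kappa)$.

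Any unit vector $\hat y$ chosen by the algorithm satisfies $\mathbb E[\langle\hat y,\zeta\rangle^2\mid\text{data}]\le1+\|\bar\zeta\|^2$. By Markov's inequality, the output satisfies (6) with probability at most
$$4/d+4\kappa(1+\kappa)<1/5 .$$
This bound holds on average over $\zeta$, so it holds for some $\zeta$. For that $\zeta$, an $\alpha$-safe algorithm has detection rate at most $\alpha+1/5$. ∎

### Proof of Proposition 1

*From a learner to a safe algorithm.* Add noise if necessary so that $\Sigma=I$. Run the learner on two batches of size $n_1$. Test each nonzero output with a one-sided $z$-test at level $0.05$ on $9n_1$ new observations. Return one that passes, or the baseline if none does. This is $0.1$-safe, and its detection rate is at least $\frac89\Phi(3-1.65)>2/3$.

*From a safe algorithm to a test.* Take an algorithm attaining $n=n_1^*(T,\Delta)$, with $\Sigma=I$. By sufficiency, it is a randomized function of the sample mean.

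By Fubini's theorem, some vector $a$ satisfies $P_0(\hat u\ne0,\ \langle\hat u,a\rangle=0)=0$. Apply safety at the means $\pm\eta a$ and let $\eta\to0$. This gives $P_0(\hat u\ne0)\le1/5$.

Scale the sample mean by $\sqrt{2n}$, so that it is $N(\theta,2I)$ with $\theta=\sqrt{2n}\,\nu$. Let $\psi(x)$ be the probability of a nonzero output on input $x$, and let $f(x)=\mathbb E\psi(x+Z)$. Then $f$ is smooth, $0\le f\le1$ and $\|\nabla f\|\le1/2$. Whenever $\|\nu\|\le1$ and $h_T(\nu)\ge\Delta$,
$$\mathbb Ef(\theta+Z)-\mathbb Ef(Z)\ge\tfrac23-\tfrac15=\tfrac7{15}.$$

*From the test to a learner.* With $200n$ observations we obtain $x=\theta+Z/10$. For an independent standard Gaussian $Z'$, define
$$w(x)=\int_0^1\mathbb E_{Z'}\nabla f\big(tx+\sqrt{1-t^2/100}\;Z'\big)\,dt .$$
Then $\|w(x)\|\le1/2$.

Let $a_k(t)$ be the degree-$k$ Hermite component of $z\mapsto f(t\theta+z)$. For $k\ge1$ its $L^2$ norm is at most $1/2$. By Mehler's formula, the degree-$k$ component of $\langle w(x),\theta\rangle$, as a function of $Z$, is
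$$\int_0^1(t/10)^k\,a_k'(t)\,dt .$$
For $k=0$ this is at least $7/15$. For $k\ge1$, integration by parts shows that it equals
$$10^{-k}\Big(a_k(1)-\int_0^1kt^{k-1}a_k(t)\,dt\Big),$$
whose norm is at most $10^{-k}$.

So $\langle w,\theta\rangle$ has mean at least $7/15$ and variance at most $1/99$. By Chebyshev's inequality, it is at least $1/5$ with probability greater than $2/3$. On that event,
$$\frac{\langle w,\nu\rangle}{\|w\|}\ge\frac{2}{5\sqrt{2n}}\ge\frac1{\sqrt{200n}} .$$
Since the baseline is interior, $T$ contains a ball of some radius $r_0>0$ about $0$. Return $r_0w/\|w\|$, or $0$ if $w=0$. This is the required learner, with $g=r_0/\sqrt{200n}$. ∎

### Proof of Corollary 1

For the upper bound, apply Theorem 1 with $\alpha=0.1$ to the learner from Proposition 1, and use $\sigma^2/\Delta^2\le4n_1$.

For the lower bound, Theorem 2(a) and Proposition 1 give $n^*\le C\sqrt m/\Delta^2$. Theorem 2(b) gives $n_m^*(T_d,3\Delta)\ge cm/\Delta^2$. ∎
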